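# Determinantal working sets for linearly constrained direct search and coordinate descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a smooth function over a $d$-dimensional polytope, given by $m$ inequalities and $r$ equations, using feasible points and a fixed finite set of edge directions. Existing analyses of such methods may require exponentially many directions, and their constants can depend on the conditioning of the constraints. We show that a working set drawn from a determinantal distribution defines an edge direction that is exactly isotropic in the local barrier metric. We combine this with a decrease test that contains a barrier term, assuming a strictly feasible start and a known curvature bound. With high probability, the step-length parameter then bounds stationarity at most of the points visited in each unsuccessful iteration, with no condition number of the constraints. The leading terms of the evaluation bounds are those of the unconstrained case: order $d\varepsilon^{-2}$ for nonconvex objectives and $d\varepsilon^{-1}$ for convex ones. Lower-order terms depend on $m$. When the inequalities are bounds on $n$ variables, a step changes at most $r+1$ variables; the earlier bound for random coordinate descent in this setting is of order $n^{r+1}\varepsilon^{-1}$. A deterministic variant polls at most $8d$ directions.

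## 1. Introduction

The subject of this paper is direct search for the problem

$$
\text{minimize } f(x)\quad\text{subject to}\quad Ax\le b,\quad Cx=c. \tag{1.1}
$$

The matrix $A$ is $m\times n$, the matrix $C$ is $r\times n$ of rank $r\ge0$, and $d=n-r\ge1$. The feasible set is $\Omega$, and $f$ may be evaluated only in $\Omega$.

Generating set search (GSS) methods [12, 13, 14] move along generators of the cone defined by a working set of nearby constraints. All of these generators can be taken from one finite set. Kolda, Lewis, and Torczon [12] proved that at unsuccessful iterations a measure of stationarity is $O(\Delta_k)$, where $\Delta_k$ controls the step length. Two things limit this result. Its constant deteriorates with the conditioning of the constraints, and at a degenerate point the cone can have exponentially many generators. Later complexity analyses [9, 19] retain the size and quality of the polling set as parameters.

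Coordinate descent meets the same obstacle. When the inequalities are bounds, the generators can be chosen to have at most $r+1$ nonzero entries. For convex $f$, Necoara and Patrascu [15] obtain a bound of order $n^{r+1}/\varepsilon$ by updating $r+1$ random variables at a time. The exponent has been avoided by computing the full gradient at every step [21], or by omitting the bounds [16]. It is not an artifact of the analysis: at a degenerate vertex, finding a better point by testing for decrease can take on the order of $(n/(r+1))^{r+1}$ trials (Proposition A.4).

We keep the finite set of directions and remove both limitations. The working set is drawn at random, favoring constraints that are close to the iterate and far from linearly dependent. It determines a single line, and a step along this line is accepted if it sufficiently decreases the sum of $f$ and a barrier term of weight $M\Delta_k^2$. Here $M$ is a known bound on the curvature of $f$ along the search directions.

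For bounded $\Omega$ and a start at its analytic center, Theorem 4.7 gives the following evaluation bounds with high probability. Each has an additional term $d\sqrt m$ times logarithmic factors, and the implied constants are absolute.

| Objective | Evaluations |
|---|---|
| nonconvex, with $\Phi_0=f(x_0)-\min_\Omega f$ | $O\big(d\,\Phi_0(M\varepsilon^{-2}+m\varepsilon^{-1})\big)$ |
| convex, with $K=M(\operatorname{diam}\Omega)^2/\varepsilon$ | $O\big(d(K+m^{3/4}K^{1/4})\big)$ |
| $\sigma$-strongly convex, with $\kappa=M/\sigma$ | $O\big(d(\kappa+\sqrt{m\kappa})\big)$ times a logarithm |

The first term in each row has the order known for randomized direct search and unaccelerated coordinate descent without constraints [8, 17].

The tools have precedents. Our sampling procedure is the standard one for determinantal projection processes [10]. The isotropy identity is a close relative of known formulas for volume sampling [3, 5], and we claim no priority for the identity in isolation. Volume sampling has been applied to unconstrained coordinate descent [20], and random cycles to electrical flows [11]. Sampling in a barrier metric appears in [1], barrier terms in direct search in [4], and the expanding line search in [14]. The slow reduction of the barrier weight comes from short-step path following [18]. Our contribution is that the fixed, sparse directions of GSS suffice for the bounds above on every polytope, regardless of degeneracy and conditioning.

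Section 2 defines the directions and §3 the algorithm. The stationarity and complexity results are in §4. Appendix A contains the geometrical results, and Appendix B treats the deterministic variant.

## 2. Notation and the geometry of the search directions

Let $a_i^T$ be the $i$th row of $A$, let $s_i(x)=b_i-a_i^Tx$, and let $V=\ker C$. We assume throughout that $\Omega$ is bounded and that

$$
\Omega^\circ=\{x\in\Omega : s_i(x)>0\text{ for all }i\}
$$

is nonempty. Unsubscripted norms are Euclidean. On $\Omega^\circ$ define

$$
B(x)=-\sum_{i=1}^m\ln s_i(x)+\text{constant},
$$

with the constant chosen so that $\min B=0$. The minimizer of $B$ is the analytic center.

Given $M>0$ and $\Delta>0$, set

$$
\mu=M\Delta^2,\qquad F_\mu(x)=\frac{f(x)}{\mu}+B(x).
$$

For $x\in\Omega^\circ$, list the vectors $a_i/s_i(x)$ and the scaled coordinate vectors $e_j/\Delta$ as $v_1,\dots,v_{m+n}$. The local norm on $V$ is

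$$
\|w\|_x^2=\sum_{i=1}^{m+n}(v_i^Tw)^2=\frac{\|w\|^2}{\Delta^2}+\sum_{i=1}^m\frac{(a_i^Tw)^2}{s_i(x)^2}. \tag{2.1}
$$

Its dual is $\|g\|_x^*=\max\{g^Tw: w\in V,\ \|w\|_x\le1\}$.

An *edge direction* is a vector that spans a one-dimensional subspace of the form $\{w\in V: v_i^Tw=0,\ i\in I\}$. Up to scaling there are finitely many edge directions, and they do not depend on $x$ or $\Delta$.

The edge directions include generators for each cone $\{w\in V:a_i^Tw\le0,\ i\in I\}$ used in [12]. Indeed, the intersection of such a cone with an orthant is pointed, and its extreme rays are edge directions. If the inequalities are bounds, an edge direction has at least $d-1$ zero entries, and so at most $r+1$ nonzero ones.

We choose the working set $I$ as follows.

> **Procedure 2.1 (Determinantal working set).** Set $U=V$. While $\dim U>1$, choose an index $i$ with probability
> $$\frac{\max\{(v_i^Tw)^2: w\in U,\ \|w\|_x\le1\}}{\dim U}$$
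> and replace $U$ by $\{w\in U:v_i^Tw=0\}$. Return a vector $h\in U$ with $\|h\|_x=1$.

Proposition A.1 shows that these probabilities sum to one and that

$$
\mathbb E\,(g^Th)^2=\frac{(\|g\|_x^*)^2}{d}\qquad\text{for every }g\in\mathbb R^n. \tag{2.2}
$$

A uniformly chosen coordinate direction in $\mathbb R^d$ satisfies the same identity in the Euclidean norm.

As in [12], stationarity is measured by

$$
\chi(x)=\max\{-\nabla f(x)^Tw: x+w\in\Omega,\ \|w\|\le1\},
$$

which vanishes exactly at the Karush–Kuhn–Tucker points. We call $x\in\Omega^\circ$ *centered* (for the given $\Delta$) if $\|\nabla F_\mu(x)\|_x^*\le\frac12$.

## 3. A GSS algorithm with determinantal working sets

**3.1. A single step.** Let $\alpha=(32d)^{-1/2}$. A *step* from the base point $x$ begins by drawing $h$ from Procedure 2.1. For each of the two signs, try $t=\alpha,2\alpha,4\alpha,\dots$ until $t>\frac12$ or the test

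$$
F_\mu(x\pm th)\le F_\mu(x)-t^2 \tag{3.1}
$$

fails. Move to a trial point with the largest $t$ that passed, and call $t$ the *size* of the step. If no trial passed, stay at $x$ and set $t=0$.

By (2.1), a trial changes each slack by at most half of its value, so every trial point lies in $\Omega^\circ$. The test (3.1) is a sufficient decrease test on $f$ whose threshold contains a known barrier difference. It can therefore accept a small increase in $f$.

Procedure 2.1 takes polynomial time and does not involve $f$. When the inequalities are bounds and $r\ge1$, a direction can be drawn in $O(r^3\log n)$ amortized arithmetic operations (Proposition A.3).

**3.2. The iteration.** An iteration consists of a number of steps proportional to $d$, up to a logarithm. It is successful if these steps together make enough progress.

> **Algorithm 3.1.**
>
> **Initialization.** Choose $x_0\in\Omega^\circ$, $\Delta_0\ge\Delta_{\rm tol}>0$, and $\delta\in(0,1)$.
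>
> For $k=0,1,2,\dots$:
>
> **Step 1.** Let $\ell_k=\lceil\ln((k+2)/\delta)\rceil$. With $\Delta=\Delta_k$, take $N_k=1024\,d\,\ell_k$ consecutive steps starting from $x_k$. Let $x_{k+1}$ be the point reached and $\Theta_k$ the sum of the squared step sizes.
>
> **Step 2.** If $\Theta_k\ge\ell_k$, the iteration is *successful*. Set $\Delta_{k+1}=\Delta_k$.
>
> **Step 3.** Otherwise it is *unsuccessful*. If $\Delta_k\le\Delta_{\rm tol}$, stop. If not, set $\Delta_{k+1}=\Delta_k(1+m^{-1/2})^{-1/2}$.

The shortest trial step has Euclidean length at most $\Delta_k/\sqrt{32d}$. Thus the factor $\sqrt d$ familiar from coordinate search has been absorbed into $\Delta_k$. We have not tried to optimize the numerical constants.

## 4. Stationarity and complexity results

We make the following assumptions.

**Assumption 4.1.** The function $f$ is differentiable on an open set containing $\Omega$.

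**Assumption 4.2.** The constant $M$ used by the algorithm satisfies

$$
f(x+w)\le f(x)+\nabla f(x)^Tw+\tfrac M2\|w\|^2
$$

whenever $x,\,x+w\in\Omega$ and $w$ is an edge direction.

A Lipschitz constant for $\nabla f$ will do, but $M$ can be much smaller. Suppose that the inequalities are bounds and that $f$ is convex on $\mathbb R^n$ with coordinatewise Lipschitz constant $M_1$ for its gradient. Then $M=(r+1)M_1$ is valid, while the Lipschitz constant of the full gradient can be $nM_1$; see [17].

The first lemma shows that a step makes progress unless its base point is centered. We use repeatedly the inequality

$$
-\ln(1-y)\le y+y^2\qquad(|y|\le\tfrac12). \tag{4.1}
$$

**Lemma 4.3.** *Suppose Assumptions 4.1–4.2 hold and $x\in\Omega^\circ$.*

1. *If $h$ is an edge direction with $\|h\|_x=1$, $0<t\le\frac12$, and $-\nabla F_\mu(x)^Th\ge2t$, then $x+th$ passes (3.1).*
2. *If $x$ is not centered, the size of a step from $x$ satisfies $\mathbb E\,t^2\ge1/(128d)$.*

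*Proof.* By Assumption 4.2 and (4.1),

$$
F_\mu(x+th)-F_\mu(x)-t\nabla F_\mu(x)^Th\le t^2\Big(\frac{\|h\|^2}{2\Delta^2}+\sum_{i=1}^m\frac{(a_i^Th)^2}{s_i(x)^2}\Big)\le t^2.
$$

This proves the first claim.

For the second, let $Y=|\nabla F_\mu(x)^Th|/\|\nabla F_\mu(x)\|_x^*$. Then $0\le Y\le1$, and $\mathbb E\,Y^2=1/d$ by (2.2). Since $x$ is not centered, $|\nabla F_\mu(x)^Th|\ge Y/2$. Hence, for one of the signs, every trial with $t\le Y/4$ passes.

If $Y\ge4\alpha$, the step therefore has size at least $Y/8$. If $Y<4\alpha$, then $Y^2/64<\alpha^2/4$. In both cases $t^2\ge Y^2/64-\alpha^2/4$, and taking expectations gives the claim. ∎

The next lemma replaces the geometrical estimates of [12] whose constants depend on $A$.

**Lemma 4.4.** *Suppose Assumption 4.1 holds. If $x$ is centered and $x+w\in\Omega$, then*

$$
-\nabla f(x)^Tw\le\tfrac12M\Delta\|w\|+\tfrac32mM\Delta^2. \tag{4.2}
$$

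*Proof.* Let $p\in V$ represent $\nabla F_\mu(x)$ in the inner product of (2.1), so that $\|p\|_x\le\frac12$. Put $y_0=p/\Delta$ and $y_i=a_i^Tp/s_i(x)$. Then $\|y_0\|^2+\sum_{i=1}^m y_i^2\le\frac14$, and for $w\in V$,

$$
\frac{\nabla f(x)^Tw}{\mu}+\sum_{i=1}^m\frac{a_i^Tw}{s_i(x)}=\frac{y_0^Tw}{\Delta}+\sum_{i=1}^my_i\frac{a_i^Tw}{s_i(x)}.
$$

Let $\rho_i=s_i(x+w)/s_i(x)$. Since $a_i^Tw/s_i(x)=1-\rho_i$, we obtain

$$
\frac{\nabla f(x)^Tw}{\mu}=\frac{y_0^Tw}{\Delta}+\sum_{i=1}^m(1-y_i)(\rho_i-1). \tag{4.3}
$$

Now $\rho_i\ge0$ and $\frac12\le1-y_i\le\frac32$. The right-hand side is therefore at least $-\|w\|/(2\Delta)-\frac32m$. ∎

**Theorem 4.5.** *Suppose Assumptions 4.1–4.2 hold. With probability at least $1-\delta$, in every unsuccessful iteration $k$ of Algorithm 3.1 more than half of the $N_k$ steps have centered base points. Each such point $x$ satisfies*

$$
\chi(x)\le\tfrac12M\Delta_k+\tfrac32mM\Delta_k^2 \tag{4.4}
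$$

*and, with $P_\Omega$ the Euclidean projection onto $\Omega$,*

$$
\|P_\Omega(x-\nabla f(x))-x\|\le\Big(\tfrac12M+\sqrt{\tfrac32mM}\Big)\Delta_k. \tag{4.5}
$$

*Proof.* We have $4t^2\in[0,1]$, and $e^{-y}\le1-y/2$ on $[0,1]$. By Lemma 4.3, a step from a point that is not centered satisfies

$$
\mathbb E\big[e^{-4t^2}\mid\text{the past}\big]\le1-\frac1{64d}\le e^{-1/(64d)}.
$$

At a centered point this expectation is at most one. Let $\nu_k$ count the steps of iteration $k$ whose base points are not centered. Conditioning successively on the steps gives

$$
\mathbb E\Big[\exp\Big(\frac{\nu_k}{64d}-4\Theta_k\Big)\ \Big|\ \text{the history before iteration }k\Big]\le1.
$$

If the iteration is unsuccessful and $\nu_k\ge N_k/2$, the exponent is at least $8\ell_k-4\ell_k$. By Markov's inequality, this event has probability at most $e^{-4\ell_k}\le\delta/(k+2)^4$. The sum over $k\ge0$ is less than $\delta$.

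Inequality (4.4) is immediate from (4.2). The vector $w=P_\Omega(x-\nabla f(x))-x$ satisfies $\|w\|^2\le-\nabla f(x)^Tw$. Combining this with (4.2) and solving the quadratic inequality gives (4.5). ∎

The bounds (4.4) and (4.5) contain no condition number of $A$ or $C$ and no bound on $\|\nabla f\|$.

For convex problems we also need to know how much progress is lost when $\Delta$ is reduced. Let $f_*=\min_\Omega f$, let $R=\operatorname{diam}\Omega$, and define

$$
\operatorname{gap}_\mu(x)=F_\mu(x)-\min_{\Omega^\circ}F_\mu .
$$

The minimum is attained, since $\Omega$ is compact and $B$ tends to infinity at its relative boundary.

**Lemma 4.6.** *Suppose Assumption 4.1 holds and $f$ is convex on $\Omega$, with modulus of strong convexity $\sigma\ge0$. Let $\Gamma=1+\min\{R/\Delta,\,M/\sigma\}$, where $M/0=\infty$.*

1. *If $x$ is centered, then $\operatorname{gap}_\mu(x)\le\Gamma$.*
2. *If $\operatorname{gap}_\mu(x)\le\Gamma$ and $\mu'=\mu/(1+m^{-1/2})$, then*

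$$
f(x)-f_*\le\mu(2m+3\Gamma), \tag{4.6}
$$

$$
\operatorname{gap}_{\mu'}(x)\le\operatorname{gap}_\mu(x)+3\sqrt\Gamma+2\Gamma/\sqrt m. \tag{4.7}
$$

*Proof.* Let $x$ be centered and $x+w\in\Omega^\circ$. By convexity and (4.3),

$$
F_\mu(x+w)-F_\mu(x)\ge\frac{y_0^Tw}{\Delta}+\frac{\sigma\|w\|^2}{2\mu}+\sum_{i=1}^m\big[(1-y_i)(\rho_i-1)-\ln\rho_i\big].
$$

The first two terms together are at least $-\min\{R/(2\Delta),\,M/(8\sigma)\}$. The $i$th bracket is smallest at $\rho_i=1/(1-y_i)$, where it equals $y_i+\ln(1-y_i)\ge-y_i^2$. This proves the first claim.

For the second claim, let $z$ minimize $F_\mu$. For $z'\in\Omega$, now write $\rho_i=s_i(z')/s_i(z)$. Convexity and the optimality condition at $z$ give

$$
\frac{f(z')-f(z)}{\mu}\ge\sum_{i=1}^m(\rho_i-1).
$$

In particular, $f(z)-f_*\le m\mu$. Moreover, for $u>0$ and $z'\in\Omega^\circ$,

$$
F_{\mu/u}(z')-F_{\mu/u}(z)\ge\sum_{i=1}^m\big[u(\rho_i-1)-\ln\rho_i\big]\ge-m(u-1-\ln u).
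$$

With $\xi=(f(x)-f(z))/\mu$, it follows that

$$
0\le\operatorname{gap}_{\mu/u}(x)\le\operatorname{gap}_\mu(x)+(u-1)\xi+m(u-1-\ln u). \tag{4.8}
$$

Take $u=1-\zeta$ with $\zeta=\min\{\frac12,\sqrt{\Gamma/m}\}$. Then (4.1) and (4.8) yield

$$
\xi\le\Gamma/\zeta+m\zeta\le2\sqrt{m\Gamma}+2\Gamma.
$$

Since $f(x)-f_*\le\mu(m+\xi)$ and $2\sqrt{m\Gamma}\le m+\Gamma$, we obtain (4.6).

Finally, take $u=1+m^{-1/2}$ in (4.8). The last term is at most $\frac12$, and $(u-1)\xi\le2\sqrt\Gamma+2\Gamma/\sqrt m$. As $\Gamma\ge1$, this gives (4.7). ∎

The complexity bounds use the quantities

$$
\Phi_0=f(x_0)-f_*+M\Delta_0^2B(x_0),\qquad \Gamma_0=\frac{\Phi_0}{M\Delta_0^2},
$$

$$
L=1+\ln\frac{\Delta_0}{\Delta_{\rm tol}},\qquad \Lambda=\sqrt m\,L\ln\frac{2mL}{\delta}.
$$

**Theorem 4.7.** *Suppose Assumptions 4.1–4.2 hold, and let $\varepsilon>0$. Algorithm 3.1 always terminates. Each of the following holds with probability at least $1-\delta$, with absolute implied constants.*

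*(a) Let $\Delta_{\rm tol}=\min\{\varepsilon/M,\sqrt{\varepsilon/(3mM)}\}$. Then $\chi\le\varepsilon$ at the base points of more than half of the steps in the last iteration. The number of evaluations of $f$ is*

$$
O\big(d\,(M\Phi_0\varepsilon^{-2}+m\Phi_0\varepsilon^{-1}+\Lambda)\big).
$$

*(b) Let $f$ be convex, $K=MR^2/\varepsilon$, and $\Delta_{\rm tol}=\min\{\varepsilon/(6MR),\sqrt{\varepsilon/(10mM)}\}$. Then the final point satisfies $f-f_*\le\varepsilon$. The number of evaluations is*

$$
O\big(d\,(K+m^{3/4}K^{1/4}+\Gamma_0+\Lambda)\big).
$$

*(c) Let $f$ be $\sigma$-strongly convex with $\sigma>0$, $\kappa=M/\sigma$, and $\Delta_{\rm tol}^2=\varepsilon/(M(5m+3\kappa))$. Then the final point satisfies $f-f_*\le\varepsilon$. The number of evaluations is*

$$
O\big(d\,((\kappa+\sqrt{m\kappa})L+\Gamma_0+\Lambda)\big).
$$

*Proof.* Let $J$ be the number of unsuccessful iterations, and let $\Theta=\sum_k\Theta_k$. The update in Step 3 gives

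$$
J\le4\sqrt m\,L,\qquad \Delta_k^2\ge\Delta_{\rm tol}^2/2\quad\text{for all }k.
$$

A step of size $t$ lowers $f+\mu B$ by at least $\mu t^2$. Reducing $\mu$ cannot raise this quantity, because $B\ge0$. Hence

$$
\Theta\le\frac{2\Phi_0}{M\Delta_{\rm tol}^2}. \tag{4.9}
$$

A successful iteration has $\Theta_k\ge1$, so the algorithm stops after at most $\Theta+J$ iterations.

We next count evaluations. A step of size $t=2^j\alpha$ makes at most $2+2(j+1)\le2+64\,d\,t^2$ trials, and a step of size zero makes two. A successful iteration has $N_k\le1024\,d\,\Theta_k$. For the unsuccessful iterations,

$$
\sum_{k\text{ unsuccessful}}\ell_k\le J\Big(1+\ln\frac{\Theta+J+1}{\delta}\Big)\le J\Big(1+\ln\frac J\delta\Big)+\Theta+1.
$$

The total number of evaluations is therefore

$$
O\big(d(\Theta+\Lambda)\big). \tag{4.10}
$$

From now on we work on the event of Theorem 4.5. Part (a) follows from (4.4), (4.9), and (4.10).

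Suppose $f$ is convex, and write $\Gamma(\Delta)$ for the quantity in Lemma 4.6. An unsuccessful iteration $k$ visits a centered point, and $F_\mu$ does not increase during an iteration. Thus $\operatorname{gap}_\mu(x_{k+1})\le\Gamma(\Delta_k)$ for $\mu=M\Delta_k^2$. Applying (4.6) to the last iteration shows that the final point satisfies

$$
f-f_*\le5mM\Delta_{\rm tol}^2+3\min\{MR\Delta_{\rm tol},\ (M/\sigma)M\Delta_{\rm tol}^2\}.
$$

This is at most $\varepsilon$ in both (b) and (c).

It remains to bound $\Theta$. The gap is initially at most $\Gamma_0$ and is never negative. It falls by at least $t^2$ in each step, and (4.7) bounds its increase when $\Delta$ is reduced. Therefore

$$
\Theta\le\Gamma_0+{\sum_k}'\Big(3\sqrt{\Gamma(\Delta_k)}+\frac{2\Gamma(\Delta_k)}{\sqrt m}\Big), \tag{4.11}
$$

where the sum runs over the unsuccessful iterations other than the last.

In case (c), $\Gamma(\Delta_k)\le1+\kappa$ and there are at most $4\sqrt m\,L$ terms. Then (4.10) gives the result.

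In case (b), $\Gamma(\Delta_k)\le1+R/\Delta_k$. The values $\Delta_k$ in the sum exceed $\Delta_{\rm tol}$ and form a geometric sequence with ratio $(1+m^{-1/2})^{-1/2}$. Hence $\sum'(\Delta_{\rm tol}/\Delta_k)^p=O(\sqrt m)$ for $p=\frac12$ and $p=1$, and

$$
\Theta=O\Big(\Gamma_0+J+\frac R{\Delta_{\rm tol}}+\sqrt{\frac{mR}{\Delta_{\rm tol}}}\Big).
$$

Here $R/\Delta_{\rm tol}=O(K+\sqrt{mK})$, and $\sqrt{mK}\le K+m^{3/4}K^{1/4}$. Substituting into (4.10) completes the proof. ∎

If $x_0$ is the analytic center $x_c$ and $M\Delta_0^2\ge f(x_0)-f_*$, then $\Phi_0=f(x_0)-f_*$ and $\Gamma_0\le1$. This gives the table in §1. Computing $x_c$ requires no evaluation of $f$. To start near a given $\bar x\in\Omega$ instead, take $x_0=(1-\theta)\bar x+\theta x_c$ with $0<\theta\le1$. Then $s_i(x_0)\ge\theta s_i(x_c)$, so $B(x_0)\le m\ln(1/\theta)$.

For linear $f$, every $M>0$ is valid. Taking $M=\varepsilon/(mR^2)$ in part (b) shows that $O(d(\Gamma_0+\Lambda))$ trials along random edge directions solve a linear program to accuracy $\varepsilon$.

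## 5. Conclusions

The analysis in [12] asks the search directions to generate the cone of the nearby constraints. That requirement is responsible for the exponential size of the poll at degenerate points. Theorem 4.5 replaces it by isotropy in the local norm, which edge directions can supply for every system of constraints. Theorem 4.7 then gives the leading-order rates of the unconstrained case.

For bounds together with $r$ equations, the dependence on $n$ is polynomial of a degree independent of $r$, although each step changes at most $r+1$ variables. No smaller number is possible when every $r$ columns of $C$ are independent.

Three restrictions remain. The algorithm needs a valid value of $M$, which the methods of [12] do not. Its iterates are strictly feasible, and $f$ need not decrease at every step. Finally, the terms involving $m$ can dominate at low accuracy, and we do not know whether they are necessary.

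## Appendix A. Geometric results on edge directions

The first two propositions apply to any finite family of vectors $v_i$ for which $\|w\|_x^2=\sum_i(v_i^Tw)^2$ defines a norm on $V$. We write $\langle\cdot,\cdot\rangle_x$ for the inner product, and $P_U$ for the projector onto $U\subseteq V$ that is orthogonal with respect to it.

**Proposition A.1.** *Procedure 2.1 is well defined and returns an edge direction satisfying (2.2). Given a self-adjoint operator $Q$ on $V$, its choices can instead be made deterministically so that $\langle h,Qh\rangle_x\ge\operatorname{tr}(Q)/d$.*

*Proof.* Let $\dim U=k$, and let $u_i\in U$ satisfy $\langle u_i,w\rangle_x=v_i^Tw$ for $w\in U$. By the definition of the inner product,

$$
\sum_iu_i\langle u_i,\cdot\rangle_x=P_U.
$$

Taking traces gives $\sum_i\|u_i\|_x^2=k$. Index $i$ is chosen with probability $\|u_i\|_x^2/k$, so the probabilities sum to one.

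The new subspace $U'$ is the orthogonal complement of $u_i$ in $U$. Hence

$$
\mathbb E\,P_{U'}=P_U-\sum_{i:\,u_i\ne0}\frac{\|u_i\|_x^2}{k}\cdot\frac{u_i\langle u_i,\cdot\rangle_x}{\|u_i\|_x^2}=\frac{k-1}{k}\,P_U. \tag{A.1}
$$

Applying this for $k=d,\dots,2$ shows that the projector onto the final line has expectation $P_V/d$. Thus $\mathbb E\langle p,h\rangle_x^2=\|p\|_x^2/d$ for all $p\in V$. Taking $p$ to represent $g$ gives (2.2).

By (A.1), at each stage some index with $u_i\ne0$ satisfies $\operatorname{tr}(QP_{U'})\ge\frac{k-1}{k}\operatorname{tr}(QP_U)$. Choosing such an index every time proves the last claim. ∎

The next result uses a theorem of Batson, Spielman, and Srivastava [2], with their size parameter set to 4. If finitely many vectors in $\mathbb R^d$ satisfy $\sum_jz_jz_j^T=I$, then there are weights $\omega_j\ge0$, at most $4d$ of them nonzero, with $I\preceq\sum_j\omega_jz_jz_j^T\preceq9I$.

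**Proposition A.2.** *There are $q\le4d$ edge directions $h_j$ with $\|h_j\|_x=1$, and weights $\omega_j>0$, such that for every $g$,*

$$
(\|g\|_x^*)^2\le\sum_{j=1}^q\omega_j(g^Th_j)^2\le9(\|g\|_x^*)^2,\qquad \max_j|g^Th_j|\ge\frac{\|g\|_x^*}{3\sqrt d}. \tag{A.2}
$$

*Proof.* Let $\pi_h$ be the probability that Procedure 2.1 returns $h$. By (2.2), the vectors $\sqrt{d\pi_h}\,h$, written in an orthonormal basis for the local norm, satisfy the hypothesis of the quoted theorem. This gives the first two inequalities. Taking the trace in the upper one gives $\sum_j\omega_j\le9d$, and the lower one then gives the bound on the maximum. ∎

The edge directions need not be enumerated to find this set. Each stage of the construction in [2] asks for one vector at which a given quadratic form of nonnegative trace is nonnegative. Proposition A.1 supplies such a vector.

Taking the $v_i$ to be the coordinate vectors gives a statement of independent use. The kernel of every matrix of rank $r$ and nullity $d$ is the range of a matrix with at most $4d$ columns, at most $r+1$ nonzero entries per column, and all nonzero singular values in $[1,3]$.

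We now consider the cost of sampling. The tree in the following proof is the device of [7].

**Proposition A.3.** *Suppose the inequalities are bounds and $r\ge1$. Within Algorithm 3.1, a direction with the distribution of Procedure 2.1 can be drawn in $O(r^3\log n)$ amortized real arithmetic operations.*

*Proof.* Here $\|w\|_x^2=w^THw$ for a positive diagonal matrix $H$. Merge the parallel vectors $v_i$ and rescale the variables by $H^{1/2}$. The norm becomes Euclidean, the $v_i$ become the coordinate vectors, and $V$ becomes the kernel of $\tilde C=CH^{-1/2}$. Put $W=\tilde C\tilde C^T$ and $P=I_n-\tilde C^TW^{-1}\tilde C$.

The successive values $\|u_i\|_x^2$ in Proposition A.1 are squared Gram–Schmidt lengths, so their product is a Gram determinant. An ordered list of $d-1$ coordinates with underlying set $I$ is therefore chosen with probability $\det(P_{II})/d!$. Let $S$ be the complement of $I$. By Sylvester's determinant identity and the Cauchy–Binet formula, $S$ has probability

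$$
\frac{\det P_{II}}{d}=\frac{\det(\tilde C_S\tilde C_S^T)}{d\,\det W}=\frac1d\sum_{S_0\subset S,\ |S_0|=r}\frac{(\det\tilde C_{S_0})^2}{\det W}.
$$

We may thus draw $S_0$ with probability $(\det\tilde C_{S_0})^2/\det W$, add one of the other $d$ indices uniformly, and compute the null vector of $C_S$.

To draw $S_0$, apply the same elimination to $\mathbb R^r$, with the columns $\tilde c_j$ as the vectors $v_i$, and continue until the subspace is zero. The Gram–Schmidt calculation above shows that this gives the required distribution. At each of the $r$ stages, $j$ is chosen with probability proportional to $\tilde c_j^TQ\tilde c_j$. Initially $Q=W^{-1}$, and choosing $j$ replaces $Q$ by

$$
Q-\frac{Q\tilde c_j\tilde c_j^TQ}{\tilde c_j^TQ\tilde c_j}.
$$

Keep a balanced binary tree on the indices, and store at each node the sum of $\tilde c_j\tilde c_j^T$ over its leaves. The weight of a node is the trace of $Q$ times its matrix. One index can then be drawn by descending the tree in $O(r^2\log n)$ operations.

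A step changes at most $r+1$ entries of $H$, so updating the tree costs $O(r^3\log n)$. Building it anew when $\Delta$ changes costs $O(nr^2)$. This happens at most once in $d$ steps, and $n/d\le r+1$. ∎

The last proposition explains why a stationarity test based on decrease in $f$ alone cannot be this small at all feasible points.

**Proposition A.4.** *Let $r\ge1$, $k\ge2$, and $n=k(r+1)$. There is a polytope containing $0$, defined by bounds and $r$ equations, and a family of linear objectives, each with $\chi(0)\ge1/(2\sqrt{r+1})$, with the following property. Consider any randomized procedure that chooses $N$ feasible points and learns only whether each improves on $f(0)$. For some objective in the family, it finds an improving point with probability at most $N/k^{r+1}$.*

*Proof.* Divide the variables into $r+1$ groups of size $k$. Let $\Omega$ consist of the points of $[0,1]^n$ whose group sums are all equal. For each of the $k^{r+1}$ sets $S$ containing one index from every group, define

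$$
f_S(x)=\sum_{j\notin S}x_j-\frac1{2(r+1)}\sum_{j\in S}x_j.
$$

The normalized indicator vector of $S$ gives the bound on $\chi(0)$.

Suppose $y\in\Omega$ has common group sum $\tau$ and $f_S(y)<0$. Then $\sum_{j\notin S}y_j<\tau/2$, so in each group the variable indexed by $S$ exceeds $\tau/2$. Hence $y$ determines $S$.

Fix the random choices of the procedure, and consider the $N$ points that it tries when all answers are negative. They include an improving point for at most $N$ of the objectives. Averaging over $S$ and over the random choices proves the claim. ∎

The proposition concerns a degenerate incumbent. It does not rule out descent methods that stay away from such points.

## Appendix B. Results for a deterministic set of search directions

Proposition A.2 leads to an algorithm with the usual structure of a GSS poll. Let $\beta=1/(12\sqrt d)$. At iteration $k$, take the directions $h_j$ of Proposition A.2 for $x_k$ and $\Delta_k$, and apply (3.1) with $t=\beta$ to the points $x_k\pm\beta h_j$. There are at most $8d$ of these points.

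If one of them passes, move to it and keep $\Delta_k$. Otherwise the iteration is unsuccessful: set $x_{k+1}=x_k$ and proceed as in Step 3 of Algorithm 3.1.

**Theorem B.1.** *Suppose Assumptions 4.1–4.2 hold. At every unsuccessful iteration of this method, $x_k$ satisfies (4.4) and (4.5). With the tolerances of Theorem 4.7, the final point satisfies $\chi\le\varepsilon$ in case (a) and $f-f_*\le\varepsilon$ in cases (b) and (c). The evaluation bounds of that theorem hold with $d^2$ in place of $d$ and $\sqrt m\,L$ in place of $\Lambda$.*

*Proof.* If all trials fail, Lemma 4.3 gives $|\nabla F_\mu(x_k)^Th_j|<2\beta$ for every $j$. By (A.2),

$$
\|\nabla F_\mu(x_k)\|_{x_k}^*\le6\beta\sqrt d=\tfrac12.
$$

Thus $x_k$ is centered, and (4.4) and (4.5) follow as before.

The bounds on $J$, on $\Theta$, and on the final error in the proof of Theorem 4.7 use only the update of $\Delta_k$ and two facts: a step of size $t$ lowers $F_\mu$ by at least $t^2$, and every unsuccessful iteration visits a centered point. Both hold here. There are $\Theta/\beta^2=144\,d\,\Theta$ successful iterations, so the number of evaluations is at most $1+8d(144\,d\,\Theta+J)$. ∎

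The leading order $d^2\varepsilon^{-2}$ is that of deterministic polling without constraints [6].

## References

[1] J. Abernethy, E. Hazan, and A. Rakhlin, *Competing in the dark: An efficient algorithm for bandit linear optimization*, in Proceedings of COLT, 2008.

[2] J. Batson, D. A. Spielman, and N. Srivastava, *Twice-Ramanujan sparsifiers*, SIAM J. Comput., 41 (2012), pp. 1704–1721.

[3] A. Ben-Tal and M. Teboulle, *A geometric property of the least squares solution of linear equations*, Linear Algebra Appl., 139 (1990), pp. 165–170.

[4] A. Brilli, A. L. Custódio, G. Liuzzi, and E. J. Silva, *Nonlinear derivative-free constrained optimization with a penalty-interior point method and direct search*, arXiv:2407.21634, 2024.

[5] M. Dereziński and M. K. Warmuth, *Reverse iterative volume sampling for linear regression*, J. Mach. Learn. Res., 19 (2018).

[6] M. Dodangeh, L. N. Vicente, and Z. Zhang, *On the optimal order of worst case complexity of direct search*, Optim. Lett., 10 (2016), pp. 699–708.

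[7] J. Gillenwater, A. Kulesza, Z. Mariet, and S. Vassilvitskii, *A tree-based method for fast repeated sampling of determinantal point processes*, in Proceedings of ICML, 2019.

[8] S. Gratton, C. W. Royer, L. N. Vicente, and Z. Zhang, *Direct search based on probabilistic descent*, SIAM J. Optim., 25 (2015), pp. 1515–1541.

[9] S. Gratton, C. W. Royer, L. N. Vicente, and Z. Zhang, *Direct search based on probabilistic feasible descent for bound and linearly constrained problems*, Comput. Optim. Appl., 72 (2019), pp. 525–559.

[10] J. B. Hough, M. Krishnapur, Y. Peres, and B. Virág, *Determinantal processes and independence*, Probab. Surv., 3 (2006), pp. 206–229.

[11] J. A. Kelner, L. Orecchia, A. Sidford, and Z. A. Zhu, *A simple, combinatorial algorithm for solving SDD systems in nearly-linear time*, in Proceedings of STOC, 2013.

[12] T. G. Kolda, R. M. Lewis, and V. Torczon, *Stationarity results for generating set search for linearly constrained optimization*, technical report, 2003; revised version in SIAM J. Optim., 17 (2006), pp. 943–968.

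[13] R. M. Lewis and V. Torczon, *Pattern search methods for linearly constrained minimization*, SIAM J. Optim., 10 (2000), pp. 917–941.

[14] S. Lucidi, M. Sciandrone, and P. Tseng, *Objective-derivative-free methods for constrained optimization*, Math. Program., 92 (2002), pp. 37–59.

[15] I. Necoara and A. Patrascu, *A random coordinate descent algorithm for optimization problems with composite objective function and linear coupled constraints*, Comput. Optim. Appl., 57 (2014), pp. 307–337.

[16] I. Necoara and M. Takáč, *Randomized sketch descent methods for non-separable linearly constrained optimization*, IMA J. Numer. Anal., 41 (2021), pp. 1056–1092.

[17] Yu. Nesterov, *Efficiency of coordinate descent methods on huge-scale optimization problems*, SIAM J. Optim., 22 (2012), pp. 341–362.

[18] J. Renegar, *A polynomial-time algorithm, based on Newton's method, for linear programming*, Math. Program., 40 (1988), pp. 59–93.

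[19] L. Roberts and C. W. Royer, preprint on polling sets and worst-case complexity for direct search under polyhedral constraints, 2026.

[20] A. Rodomanov and D. Kropotov, *A randomized coordinate descent method with volume sampling*, SIAM J. Optim., 30 (2020), pp. 1878–1904.

[21] P. Tseng and S. Yun, *Block-coordinate gradient descent method for linearly constrained nonsmooth separable optimization*, J. Optim. Theory Appl., 140 (2009), pp. 513–535.
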